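# A NOTE ON SMALL DENOMINATORS IN INEXACT SECANT METHODS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, and let $x^*$ solve $F(x)=0$. Cătinaş [3] carried the theory of inexact Newton methods [4] over to the inexact chord (secant) method

$$[x_{k-1},x_k;F]s_k=-F(x_k)+r_k,\qquad x_{k+1}=x_k+s_k,\quad k=1,2,\dots\tag{1.1}$$

We write $x^{(j)}$ for the components of $x$ and take, as the $j$-th column of $[x,y;F]$,

$$\frac{F(y^{(1)},\dots,y^{(j)},x^{(j+1)},\dots,x^{(n)})-F(y^{(1)},\dots,y^{(j-1)},x^{(j)},\dots,x^{(n)})}{y^{(j)}-x^{(j)}}.\tag{1.2}$$

Near a regular solution of a smooth system, the exact method has r-order at least $\varphi=\frac{1+\sqrt5}2$, provided it is defined [10]. However, the components of $s_k=x_{k+1}-x_k$ are the denominators of the next step, and [3] warns that one of them may tend to zero too quickly. We ask how often this happens, and how severely. With the Euclidean norm, put

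$$\kappa_k=\frac{\|s_k\|}{\min_j|s_k^{(j)}|},\qquad k\ge0,$$

where $\kappa_k=\infty$ signals a division by zero.

The danger is real. If $F^{(j)}(x)=x^{(j)}+(x^{(j)})^2$ and $r_k=0$, each quantity $\zeta_k=x_k^{(j)}/(1+x_k^{(j)})$ satisfies $\zeta_{k+1}=\zeta_k\zeta_{k-1}$. For almost every starting pair near $0$, $\log\kappa_k$ then grows like $\varphi^k$, that is, like the number of correct digits.

We suppose throughout that:

C1) $F(x^*)=0$;

C2) $F$ is of class $C^{n+2}$ near $x^*$;

C3) $A=F'(x^*)$ is nonsingular.

The second derivative is recorded by $q=(q_{ij})_{j\le i}\in\mathcal Q=(\mathbb R^n)^{n(n+1)/2}$, where

$$q_{ij}=A^{-1}\partial_i\partial_jF(x^*)\quad(j<i),\qquad q_{ii}=\tfrac12A^{-1}\partial_i^2F(x^*).$$

The arithmetic is exact, and the residuals have the form

$$r_k=\|F(x_{k-1})\|\,\|F(x_k)\|\,\theta_k,\tag{1.3}$$

with small vectors $\theta_k$ prescribed independently of the starting pair. The exact method is the case $\theta_k=0$.

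In Section 3 we show that the above example is exceptional in every dimension. Given $1<\lambda<\varphi$ and $q$ outside an algebraic hypersurface, almost every starting pair near $x^*$ gives $\log\kappa_k=O(\lambda^k)$, and all components converge at the same rate. For almost every $q$, and $\theta_k\to0$, this holds for all $\lambda>1$ simultaneously.

In Section 4 we show that "almost every starting pair" cannot be replaced by "an open dense set of starting pairs". For $n\ge3$ and an open set of $q$, the exact method divides by zero on a dense subset of an open set of starting pairs. On the same open set, $\limsup\log\kappa_k/\log k=1$ almost everywhere.

We know of no earlier upper bound for $\kappa_k$. The estimates in [3], [10] concern norms, and the exact orders in [11] concern $n=1$. The closest results belong to complex dynamics, since the directions of the errors approximately follow a rational map. Fornæss and Sibony [6] introduced the method of bounding the contraction of volumes through the behavior of critical points, and we borrow this idea. Their theorems on preimages of hypersurfaces, and those of Dinh and Sibony [5], treat holomorphic endomorphisms, whereas our map has points of indeterminacy. For rational maps, [12] treats generic hyperplanes, whereas ours are prescribed. The volume estimates of Guedj [7] and Bayraktar [1] allow indeterminacy, but here they give exponents of size $\varphi^k$, which do not exclude the behavior of the example. Our main new tool is Lemma 2.3, which bounds the number of critical steps independently of the length of the orbit.

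## 2. DIRECTIONS OF THE INEXACT CHORD ITERATES

We take $x^*=0$. The column (1.2) equals

$$\int_0^1\partial_jF\big(y^{(1)},\dots,y^{(j-1)},(1-t)x^{(j)}+ty^{(j)},x^{(j+1)},\dots,x^{(n)}\big)\,dt.$$

This extends $[x,y;F]$ to a $C^{n+1}$ function near $(0,0)$. We define the iterates by this extension; they agree with those obtained from (1.2) until a denominator vanishes. Thus $x_{k+1}=S_{\theta_k}(x_{k-1},x_k)$, where

$$S_\theta(x,y)=y-[x,y;F]^{-1}\big(F(y)-\|F(x)\|\|F(y)\|\theta\big).$$

Set

$$Q(u,v)=\sum_{j\le i}q_{ij}u^{(i)}v^{(j)},\qquad D(v)=\det Q(\cdot,v),\qquad S^{a,b}_\theta(u,v)=\frac{S_\theta(au,bv)}{ab}.$$

**Lemma 2.1.** *As $a,b\downarrow0$ and $\theta\to0$, we have $S_\theta^{a,b}\to Q$ and $\partial_uS_\theta^{a,b}\to\partial_uQ$ in the $C^n$ norm on $\{\frac14\le\|u\|,\|v\|\le4\}$.*

*Proof.* The matrix $G(x,y)=I-[x,y;F]^{-1}[0,y;F]$ is of class $C^{n+1}$, and $G(0,y)=0$. Since $F(y)=[0,y;F]y$, we have $S_0(x,y)=G(x,y)y$. Hence

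$$S_0^{a,b}(u,v)=\int_0^1\big(\partial_xG(tau,bv)u\big)v\,dt,\qquad \partial_uS_0^{a,b}(u,v)h=\big(\partial_xG(au,bv)h\big)v.\tag{2.1}$$

The integral formula for the columns gives $(\partial_xG(0,0)u)v=Q(u,v)$, which settles the case $\theta=0$. The remaining term is $\|F(au)/a\|\,\|F(bv)/b\|\,[au,bv;F]^{-1}\theta$. It is $O(\|\theta\|)$ in $C^{n+1}$, because $F(au)/a\to Au\ne0$ in $C^{n+1}$. □

Below, $c,C$ denote positive constants, and we always assume $\|x_0\|,\|x_1\|<\varepsilon$ and $\sup\|\theta_k\|\le\varepsilon$. Lemma 2.1 gives $\|S_\theta(x,y)\|\le C\|x\|\|y\|$. So, for small $\varepsilon$, the iterates remain in the open ball $B(0,\varepsilon)$ and

$$\|x_{k+1}\|\le C\|x_{k-1}\|\|x_k\|,\qquad \|x_k\|\le e^{-c\varphi^k}.\tag{2.2}$$

We also put

$$J_\theta(x,y)=\|y\|^{-n}\det\partial_xS_\theta(x,y).$$

By Lemma 2.1, $J_\theta(x,y)-D(y/\|y\|)\to0$ as $x,y,\theta\to0$ with $x,y\neq0$.

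**Definition 2.2.** A *chain of length $L$* is a sequence of nonzero vectors $w_0,\dots,w_{L+1}\in\mathbb C^n$ such that

$$Q(w_{k-1},w_k)\in\mathbb Cw_{k+1},\qquad 1\le k\le L.$$

An index $k\in\{1,\dots,L\}$ is *critical* if $D(w_k)=0$.

When $Q(w_{k-1},w_k)=0$, the vector $w_{k+1}$ is arbitrary. Thus chains include all passages through points of indeterminacy.

**Lemma 2.3.** *Let $K=2n^2-2$. For every $L$ there is a nonzero real polynomial $P_L$ on $\mathcal Q$ such that, if $P_L(q)\ne0$, every chain of length $L$ has at most $K$ critical indices.*

*Proof.* Chains with $K+1$ prescribed critical indices are defined by polynomial equations, homogeneous in each $w_k$. By elimination theory, the complex $q$ admitting a chain with more than $K$ critical indices form an algebraic set. It suffices to find one $q$ outside this set. We then take $P_L=|P|^2$, where $P\not\equiv0$ vanishes on the set.

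Identify $w\in\mathbb C^n$ with the polynomial $\sum_iw^{(i)}X^{i-1}$, and let $\operatorname{ord}w$ be its order of vanishing at $X=0$. For $t>0$ consider the bilinear map

$$Q_t(u,v)=\sum_{d=0}^{n-1}t^dc_d(u,v)(1+X)^d,\qquad c_d(u,v)=\sum_{j=1}^{n-d}u^{(j+d)}v^{(j)},$$

which has the required triangular form. Let $u,v\neq0$ and $m=\deg u-\operatorname{ord}v$. Then $c_d(u,v)=0$ for $d>m$, and $c_m(u,v)\ne0$ if $m\ge0$. So $Q_t(u,v)$ is zero if $m<0$, and has degree exactly $m$ otherwise. In particular, $D(v)=0$ if and only if $\operatorname{ord}v\ge1$.

For a chain put $m_k=\deg w_{k-1}-\operatorname{ord}w_k$, and call $k\in\{1,\dots,L\}$ a *break* if $m_k<0$.

*Step 1: for large $t$, every chain of length $L$ has at most $2n-2$ breaks.* Suppose not. Along some sequence $t\to\infty$ there are then chains of unit vectors, with a common set of at least $2n-1$ breaks, which converge to vectors $\bar w_0,\dots,\bar w_{L+1}$. Define $\bar m_k$ from these limits. In the limit degrees cannot increase and orders cannot decrease, so $\bar m_k<0$ at every break.

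If $\bar m_k\ge0$, then $c_{\bar m_k}(w_{k-1},w_k)$ has a nonzero limit. Hence $\|Q_t(w_{k-1},w_k)\|\ge ct^{\bar m_k}$, while the terms with $d<\bar m_k$ are $O(t^{\bar m_k-1})$. It follows that $(1+X)^{\bar m_k}$ divides $\bar w_{k+1}$. Therefore, in all cases,

$$\deg\bar w_{k+1}-\operatorname{ord}\bar w_{k+1}\ge\max\{\bar m_k,0\}.$$

The integers $\Phi_k=\deg\bar w_{k-1}+\deg\bar w_k-\operatorname{ord}\bar w_k$ lie in $[0,2n-2]$, and

$$\Phi_{k+1}-\Phi_k=\deg\bar w_{k+1}-\operatorname{ord}\bar w_{k+1}-\bar m_k\ge\max\{0,-\bar m_k\}.$$

They never decrease, and they increase at every break. This is a contradiction.

*Step 2.* Fix such a $t$ and any chain of length $L$. The integers $\Psi_k=\deg w_{k-1}+\deg w_k$ lie in $[0,2n-2]$. At a break, $\Psi_{k+1}-\Psi_k\le n-1$. At any other index, $\deg w_{k+1}=m_k$, so

$$\Psi_{k+1}-\Psi_k=-\operatorname{ord}w_k.$$

This is at most $0$, and at most $-1$ if $k$ is critical. Hence at most $(2n-2)+(2n-2)(n-1)$ critical indices are not breaks. Adding the $2n-2$ possible breaks gives $K$. □

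**Lemma 2.4.** *If $P_L(q)\ne0$, there exist $\varepsilon,\tau\in(0,1)$ with the following property. If no iterate is zero, then among any $L$ consecutive indices at most $K$ satisfy $|J_{\theta_k}(x_{k-1},x_k)|<\tau$.*

*Proof.* Otherwise, take counterexamples with $\varepsilon,\tau\to0$, and shift the indices so that the block is $1,\dots,L$. Along a subsequence, $x_k/\|x_k\|\to w_k$ and the exceptional indices are fixed. By Lemma 2.1,

$$\frac{x_{k+1}}{\|x_{k-1}\|\|x_k\|}\to Q(w_{k-1},w_k),\qquad J_{\theta_k}(x_{k-1},x_k)\to D(w_k).$$

So $(w_k)$ is a chain with more than $K$ critical indices, contrary to Lemma 2.3. □

## 3. RATE OF CONVERGENCE OF THE COMPONENTS

In this section we follow the distribution of the pairs $(x_{k-1},x_k)$. It can become much more concentrated only at steps where $J_\theta$ is small, and Lemma 2.4 makes such steps rare.

We use the measure $d\mu=\|x\|^{-n}\|y\|^{-n}dx\,dy$, which is invariant under separate dilations of $x$ and $y$. For $W\ge1$ let

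$$\Omega=\{0<\|x\|,\|y\|<\varepsilon\},\qquad\Omega_W=\{e^{-W}\le\|x\|,\|y\|<\varepsilon\},$$

and put

$$T_\theta(x,y)=(y,S_\theta(x,y)),\qquad\sigma_\theta(x,y)=\min\Big\{|J_\theta(x,y)|,\ \min_j\frac{|S_\theta^{(j)}(x,y)|}{\|x\|\|y\|}\Big\}.$$

In the next two lemmas, $D\not\equiv0$, $\varepsilon$ is sufficiently small, $\|\theta\|\le\varepsilon$ and $0<\delta\le1$. The constants do not depend on $\theta,\delta,W$.

**Lemma 3.1.** $\ \mu\big(\Omega_W\cap\{\sigma_\theta<\delta\}\big)\le CW^2\delta^{1/n}$.

*Proof.* We use the sublevel estimate (see [2]): if $|f^{(m)}|\ge c$ on an interval, then $|f|<\delta$ on a subset of length at most $C_m(\delta/c)^{1/m}$.

The polynomial $D$ is nonzero and homogeneous of degree $n$, so its $n$-th derivative in some direction is a nonzero constant. Since $Q$ is onto, each $Q^{(j)}$ is a nonzero quadratic form on $\mathbb R^{2n}$, with a nonzero second derivative in some direction. By Lemma 2.1, for $a,b\le\varepsilon$ the corresponding derivatives of $\det\partial_uS_\theta^{a,b}$ and of the components of $S^{a,b}_\theta$ are bounded away from zero on $\mathcal A=\{\frac12\le\|u\|,\|v\|\le1\}$.

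A line meets $\mathcal A$ in at most three intervals. By Fubini's theorem, the set of $(u,v)\in\mathcal A$ with $\sigma_\theta(au,bv)<\delta$ has measure at most $C\delta^{1/n}$. Finally, $O(W^2)$ such dilates of $\mathcal A$ cover $\Omega_W$. □

**Lemma 3.2.** *For every Borel set $Z\subset\Omega$,*

$$\mu\big(\Omega\cap\{|J_\theta|\ge\delta\}\cap T_\theta^{-1}Z\big)\le C\delta^{-n-1}\mu(Z).$$

*Proof.* Change variables from $x$ to $z=S_\theta(x,y)$, with $y$ fixed. The left side becomes

$$\int_Z\ \sum_x\frac1{|J_\theta(x,y)|}\Big(\frac{\|z\|}{\|x\|\|y\|}\Big)^n\,d\mu(y,z),$$

where the sum is over the solutions of $S_\theta(x,y)=z$ with $0<\|x\|<\varepsilon$ and $|J_\theta(x,y)|\ge\delta$.

Consider a shell $a/2<\|x\|\le a$, and let $b=\|y\|$. The map $f=S_\theta^{a,b}(\cdot,y/b)$ has bounded $C^2$ norm. At a solution $u=x/a$ we have $|\det f'(u)|\ge\delta$, and so $\|f'(u)h\|\ge c\delta\|h\|$. Taylor's formula shows that $f(u+h)\ne f(u)$ for $0<\|h\|\le c'\delta$. Hence the shell contains at most $C\delta^{-n}$ solutions.

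Every solution satisfies $\|x\|\ge\|z\|/(C\|y\|)$. Summing a geometric series over dyadic shells bounds the integrand by $C\delta^{-n-1}$. □

The two lemmas imply that $J_\theta\ne0$ and $S_\theta\ne0$ almost everywhere, and that

$$T_\theta^{-1}Z\ \text{ is a null set whenever } Z\subset\Omega\text{ is a null set.}\tag{3.1}$$

**Theorem 3.3.** *Let $1<\lambda<\varphi$. There is a nonzero polynomial $P$ on $\mathcal Q$, depending only on $n$ and $\lambda$, with the following property. If $F$ satisfies C1)–C3) and $P(q)\ne0$, then there is $\varepsilon>0$ such that, for every sequence $(\theta_k)$ with $\sup\|\theta_k\|\le\varepsilon$ and almost every $(x_0,x_1)\in B(x^*,\varepsilon)^2$, the method (1.1)–(1.3) never divides by zero, and*

$$\log\kappa_k=O(\lambda^k),\qquad \log\big|(x_k-x^*)^{(j)}\big|=-\gamma\varphi^k+O(\lambda^k),\quad j=1,\dots,n.\tag{3.2}$$

*The number $\gamma>0$ and the implied constants may depend on the orbit, but $\gamma$ is the same for all components.*

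*Proof.* Put $\Lambda=2n(n+1)+1$. Choose $L>K$ with $\Lambda^{K/L}<\lambda$, and take $P=P_L$. Chains always exist, and if $D\equiv0$ all their indices are critical. So $P(q)\ne0$ implies $D\not\equiv0$. Choose $\varepsilon,\tau$ so that the preceding lemmas apply.

Write $z_k=(x_{k-1},x_k)$. By (3.1), after discarding a null set of starting pairs $z_1$, every $z_k$ lies in $\Omega$ and outside the hyperplanes $x^{(j)}=y^{(j)}$. Thus there is no division by zero.

Let $N_k$ be the number of indices $1\le i<k$ with $|J_{\theta_i}(z_i)|<\tau$. Lemma 2.4 gives $N_k\le K+Kk/L$, whence

$$k\Lambda^{N_k}\le C\lambda^k.\tag{3.3}$$

Let $h$ be a large integer, and put $R_{k,N}=\exp(hk\Lambda^N)$. Call the index $k$ *admissible* if

$$\sigma_{\theta_k}(z_k)\ge R_{k,N_k}^{-2n}.$$

Let $Y_{k,N}$ be the set of $z_1\in\Omega_h$ for which $1,\dots,k-1$ are admissible and $N_k=N$. We claim that, for Borel sets $Z\subset\Omega$,

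$$\mu\{z_1\in Y_{k,N}:z_k\in Z\}\le R_{k,N}\,\mu(Z).\tag{3.4}$$

This is clear for $k=1$. A point of $Y_{k+1,N}$ either lies in $Y_{k,N}$ and has $|J_{\theta_k}(z_k)|\ge\tau$, or lies in $Y_{k,N-1}$ and has $|J_{\theta_k}(z_k)|\ge R_{k,N-1}^{-2n}$. The second case is absent if $N=0$. By induction and Lemma 3.2, the measure at step $k+1$ is at most $\mu(Z)$ times

$$C\big(\tau^{-n-1}R_{k,N}+R_{k,N-1}^{\Lambda}\big)=C(\tau^{-n-1}+1)R_{k,N}.$$

This does not exceed $R_{k+1,N}$ once $e^h\ge C(\tau^{-n-1}+1)$. So (3.4) holds.

Put $W_i=-\log\|x_i\|$. On $Y_{k,N}$ we have $W_0,W_1\le h$. By admissibility and (3.3),

$$W_{i+1}\le W_i+W_{i-1}+Ch\lambda^i,\qquad 1\le i<k.$$

Since $\lambda<\varphi$, it follows that $z_k\in\Omega_W$ with $W=Ch\varphi^k$, where $C$ is independent of $h$ and $k$. By (3.4) and Lemma 3.1, the points of $Y_{k,N}$ for which $k$ is not admissible have measure at most

$$R_{k,N}\cdot Ch^2\varphi^{2k}R_{k,N}^{-2}\le Ch^2\varphi^{2k}e^{-hk}.$$

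Summing over $0\le N<k$ and $k\ge1$, the points of $\Omega_h$ having some inadmissible index have measure at most

$$Ch^2\sum_{k\ge1}k\varphi^{2k}e^{-hk}.$$

This tends to zero as $h\to\infty$, while $\Omega_h$ increases to $\Omega$. Hence, for almost every $z_1$, there is an $h$ for which all indices are admissible.

For such a starting pair, (2.2) and (3.3) give

$$e^{-Ch\lambda^k}\|x_{k-1}\|\|x_k\|\le|x_{k+1}^{(j)}|\le\|x_{k+1}\|\le C\|x_{k-1}\|\|x_k\|.\tag{3.5}$$

Thus $W_{k+1}-W_k-W_{k-1}=O(\lambda^k)$. The characteristic roots are $\varphi$ and $-1/\varphi$, and $1<\lambda<\varphi$, so $W_k=\gamma\varphi^k+O(\lambda^k)$. By (2.2), $\gamma>0$. Now (3.5) gives the second relation in (3.2). It implies $\|x_{k+1}\|=o(|x_k^{(j)}|)$, so $s_k^{(j)}\sim-x_k^{(j)}$ for every $j$, and the first relation follows. □

**Corollary 3.4.** *There is a null set in $\mathcal Q$ such that, if $F$ satisfies C1)–C3) and $q$ is outside this set, the following holds for some $\varepsilon>0$. For every sequence $\theta_k\to0$ with $\sup\|\theta_k\|\le\varepsilon$, and almost every starting pair in $B(x^*,\varepsilon)^2$, there is no division by zero and (3.2) holds for all $\lambda>1$.*

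*Proof.* Take $\lambda_m\downarrow1$ with $\lambda_1<\varphi$, and exclude the zeros of the corresponding polynomials. Let $\varepsilon_m$ be given by Theorem 3.3, and put $\varepsilon=\varepsilon_1$. For each $m$, by (2.2), both $\|x_k\|$ and $\|\theta_k\|$ are less than $\varepsilon_m$ from some index on, uniformly in the starting pair. Apply Theorem 3.3 from that index, and pull back its exceptional set by (3.1). A countable union of null sets is null. □

**Remark 3.5.** Under these hypotheses, when $x_k$ has $d$ correct digits, the smallest denominator is below $\|s_k\|$ by at most $d^{o(1)}$ digits. Moreover, each component has q-order exactly $\varphi$, in the sense that the quotient of the logarithms of its successive errors tends to $\varphi$. By Fubini's theorem, the $\theta_k$ may also be random, if they are independent of a starting pair that has a density. We do not decide whether a given structured class of systems avoids the exceptional values of $q$. □

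## 4. DIVISION BY ZERO ON A DENSE SET

We now exhibit an open class of systems for which the growth of $\kappa_k$ can be determined. In this class the angles of the errors nearly obey the Fibonacci recurrence. The same recurrence is known to make the real secant method for $x^2+1=0$ chaotic [9]; here it occurs arbitrarily close to a regular solution. The estimates are the usual cone and distortion arguments of hyperbolic dynamics.

**Theorem 4.1.** *Let $n\ge3$. There is a nonempty open set $\mathcal O\subset\mathcal Q$ with the following property. If $F$ satisfies C1)–C3) and $q\in\mathcal O$, there is an open set $U$ of starting pairs, with $(x^*,x^*)\in\overline U$, on which the exact chord method behaves as follows.*

1) *For almost every pair in $U$ there is no division by zero, and*
$$\limsup_{k\to\infty}\frac{\log\kappa_k}{\log k}=1.$$

2) *The pairs leading to a division by zero are dense in $U$.*

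3) *For any real sequence $(M_k)$, there is a dense $G_\delta$ subset of $U$ on which there is no division by zero, but $\kappa_k>M_k$ for infinitely many $k$.*

*Proof.* Define real linear maps $E:\mathbb C\to\mathbb R^n$ and $\Pi:\mathbb R^n\to\mathbb C$ by

$$E\zeta=(\operatorname{Re}\zeta,\operatorname{Im}\zeta,\operatorname{Re}\zeta,\dots,\operatorname{Re}\zeta),\qquad\Pi x=x^{(1)}+ix^{(2)}.$$

Let $q^0\in\mathcal Q$ correspond to

$$Q^0(u,v)=E\big(u^{(1)}v^{(1)}-u^{(2)}v^{(2)}+i(u^{(2)}v^{(1)}+u^{(3)}v^{(2)})\big).$$

Then $Q^0(E\zeta,E\zeta')=E(\zeta\zeta')$.

*Coordinates.* Let $\xi=(\alpha,p,a)$, with $\alpha\in\mathbb R$, $p\in\ker\Pi$, $\|p\|\le1$ and $0\le a\le1$. We use the norm $|\xi|=\max\{|\alpha|,\|p\|,|a|\}$. For small $\omega\in(0,\frac1{10}]$ put

$$u(\xi)=Ee^{i\alpha}+\omega p,\qquad x(\xi)=\varepsilon a\,u(\xi).$$

By (2.1), $S_0(x(\xi),x(\xi'))=\varepsilon^2aa'V(\xi,\xi')$, where $V\to Q(u(\xi),u(\xi'))$ in $C^2$ as $\varepsilon\to0$. Also,

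$$Q^0(u(\xi),u(\xi'))=E\big(e^{i(\alpha+\alpha')}+O(\omega)\big)\quad\text{in }C^2.$$

Write $\Pi V=\rho e^{i(\alpha+\alpha'+g_1)}$, with $(\rho,g_1)$ near $(1,0)$. The next iterate has coordinates

$$\Big(\alpha+\alpha'+g_1,\ \frac{V-E\Pi V}{\omega\rho},\ \varepsilon aa'\rho\Big).$$

Choose $\omega$ small, then a small neighborhood of $q^0$, and then $\varepsilon$ small, depending on $F$. We obtain

$$\xi_{k+1}=(\alpha_{k-1}+\alpha_k,0,0)+g(\xi_{k-1},\xi_k),\tag{4.1}$$

where $g$ and its first two derivatives have norms at most $\beta=\frac1{100}$, pairs being normed by the sum.

Let $\mathcal O$ be this neighborhood with the zeros of one polynomial from Theorem 3.3 removed, and decrease $\varepsilon$ so that the theorem applies. Let $U$ consist of the pairs $(x(\xi_0),x(\xi_1))$ with $\|p_i\|<1$ and $0<a_i<1$. On $U$, division by zero occurs only on a null set.

*Expansion.* Fix all initial coordinates except $\alpha_1=t$. Dots denote derivatives in $t$, and $\psi_k=\dot\alpha_k$, so that $\psi_0=0$ and $\psi_1=1$. Induction in (4.1) gives

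$$|\dot\xi_k|=\psi_k,\qquad|\psi_{k+1}-\psi_k-\psi_{k-1}|\le\beta(\psi_k+\psi_{k-1}).$$

Consequently $0.99\le\psi_2\le1.01$, and

$$1.3\,\psi_k\le\psi_{k+1}\le3\psi_k,\qquad k\ge2.\tag{4.2}$$

Differentiating once more,

$$|\ddot\xi_{k+1}|\le(1+\beta)\big(|\ddot\xi_k|+|\ddot\xi_{k-1}|\big)+\beta(\psi_k+\psi_{k-1})^2.$$

We have $\ddot\xi_0=\ddot\xi_1=0$ and $|\ddot\xi_2|\le\beta$. For $k\ge2$ we also have $\psi_k^2+\psi_{k-1}^2\le\frac58(\psi_k+\psi_{k-1})^2$. Induction gives $|\ddot\xi_k|\le\psi_k^2$. Hence $\log\psi_k$, regarded as a function of $\alpha_k$, is 1-Lipschitz for $k\ge1$.

Put $f_{k,j}=u(\xi_k)^{(j)}$. As a function of $\alpha_k$, it differs from $\cos\alpha_k$ or $\sin\alpha_k$ by at most $\omega$, together with its first derivative. Let $I$ be an interval on which $\alpha_k$ increases by at least $2\pi$. Split it into intervals on which the increase is between $2\pi$ and $4\pi$. On each of them $\psi_k$ varies by a factor at most $e^{4\pi}$. Therefore

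$$c\delta|I|\le\big|\{t\in I:|f_{k,j}|<\delta\}\big|\le C\delta|I|,\qquad0<\delta\le\tfrac12.\tag{4.3}$$

By (2.2),

$$\frac{s_k^{(j)}}{\varepsilon a_k}=-f_{k,j}+O(e^{-c\varphi^k}),\qquad \|s_k\|\asymp\varepsilon a_k\quad(k\ge1).\tag{4.4}$$

*Proof of* 1). Fix $\nu>0$. Apply (4.3) with $\delta=k^{-1-\nu}$. The Borel–Cantelli lemma and (4.4) give $\kappa_k=O(k^{1+\nu})$ for almost every $t$.

For the lower bound, note that $f_{k,1}=\cos\alpha_k$, and put

$$k_m=\lfloor m^{1+\nu}\rfloor,\qquad H_m=\{t:|\cos\alpha_{k_m}|<1/m\}.$$

On each connected component of $H_m$, the angle $\alpha_{k_m}$ increases by at least $2/m$. If $m$ is large and $l>m$, then (4.2) shows that $\alpha_{k_l}$ increases there by at least $2\pi$.

Fix a bounded interval $I$. For large $m$, the components of $H_m$ that meet $I$ lie in the concentric interval of triple length. Applying (4.3) to these components and to the two intervals gives

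$$|H_m\cap I|\asymp\frac{|I|}m,\qquad|H_m\cap H_l\cap I|\le\frac{C|I|}{ml}\quad(l>m),$$

for all large $m$, with constants independent of $I$. The Kochen–Stone inequality [8] states that, if $\sum\Pr(H_m)=\infty$, then

$$\Pr(\limsup H_m)\ge\limsup_{N\to\infty}\frac{\big(\sum_{m\le N}\Pr(H_m)\big)^2}{\sum_{m,l\le N}\Pr(H_m\cap H_l)}.$$

Thus $\limsup H_m$ occupies a fixed positive proportion of every interval. By the Lebesgue density theorem, it has full measure. On $H_m$, (4.4) gives $\kappa_{k_m}\ge cm$ for large $m$. The upper limit in 1) is therefore between $1/(1+\nu)$ and $1+\nu$. Let $\nu\to0$ along a sequence and apply Fubini's theorem.

*Proof of* 2). On any interval of values of $t$, the angle $\alpha_k$ increases by more than $2\pi$ for all large $k$. By (4.4), $s_k^{(1)}$ changes sign on that interval, and so vanishes in it.

*Proof of* 3). For $k\ge1$, the function $\kappa_k:U\to[1,\infty]$ is continuous. By the proof of 2), the open set $\bigcup_{k\ge m}\{\kappa_k>M_k\}$ is dense for every $m\ge1$. Each set $\{\kappa_k=\infty\}$, $k\ge0$, is relatively closed and null, and hence nowhere dense. Baire's theorem completes the proof. □

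**Remark 4.2.** The order of the quantifiers in Theorem 3.3 cannot be exchanged. Take any pair in $U$ with $\kappa_0<\infty$. Then $(x_1,x_2)\in U$, and the proof of 2) shows that an arbitrarily small change of $x_2$ leads to a division by zero. Thus one arbitrarily small residual $r_1$, chosen after the starting pair, can make the method fail. We leave open whether Theorem 4.1 holds for $n=2$, and whether $\log\kappa_k=O(\log k)$ almost everywhere for almost every $q$. □

## REFERENCES

[1] T. Bayraktar, *Equidistribution towards the Green current in big cohomology classes*, arXiv:1204.5163.

[2] A. Carbery, M. Christ, J. Wright, *Multidimensional van der Corput and sublevel set estimates*, J. Amer. Math. Soc., **12** (1999), pp. 981–1015.

[3] E. Cătinaş, *A note on inexact secant methods*, Rev. Anal. Numér. Théor. Approx., **25** (1996) nos. 1–2, pp. 33–41.

[4] R.S. Dembo, S.C. Eisenstat, T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., **19** (1982), pp. 400–408.

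[5] T.-C. Dinh, N. Sibony, *Equidistribution towards the Green current for holomorphic maps*, Ann. Sci. Éc. Norm. Supér., **41** (2008), pp. 307–336.

[6] J.E. Fornæss, N. Sibony, *Complex dynamics in higher dimension II*, Ann. of Math. Stud., **137**, Princeton Univ. Press, 1995, pp. 135–182.

[7] V. Guedj, *Decay of volumes under iteration of meromorphic mappings*, Ann. Inst. Fourier, **54** (2004), pp. 2369–2386.

[8] S. Kochen, C. Stone, *A note on the Borel–Cantelli lemma*, Illinois J. Math., **8** (1964), pp. 248–251.

[9] A. Li, R.M. Corless, *Revisiting Gilbert Strang's "A Chaotic Search for i"*, arXiv:1808.03229.

[10] J.M. Ortega, W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[11] M. Raydan, *Exact order of convergence of the secant method*, J. Optim. Theory Appl., **78** (1993), pp. 541–551.

[12] A. Russakovskii, B. Shiffman, *Value distribution for sequences of rational mappings and complex dynamics*, Indiana Univ. Math. J., **46** (1997), pp. 897–932.
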